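\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{axiom}{Axiom}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Abstention Lets Single-Peaked Voters Produce\\ Every Majority Relation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Ray and Pai study two-party competition in which a single-peaked voter participates only if some platform lies in her attraction interval.
We ask which patterns of wins, losses and ties such voters can produce on $n$ ordered policies.
They can produce all of them.
If voters prefer acceptable policies to unacceptable ones, the worst-case number of voters needed is exactly $4n-5$ for patterns without ties, for every $n\ge 8$, and is $8n-O(1)$ when ties are allowed.
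It follows from the construction that symmetric party utilities, which exclude mutual leapfrogging in pure equilibrium, do not exclude it in mixed equilibrium.
For office-first parties with a common additive convex loss and ideal points $\pm\delta$ on a grid in $[-1,1]$, we find the supremum of the leapfrogging probability over grids and electorates.
It is $1/4$ for linear loss and $(1+\delta)^{-2}$ for quadratic loss.
\end{abstract}

\section{Introduction}

Which patterns of electoral wins and losses can single-peaked voters produce when the alienated stay home?
If everyone votes, the strict majority relation is transitive \citep{Black1948}.
\citet{RayPai2026} give each voter an interval of acceptable policies, in an ordinal version of the rule of \citet{Llavador2000}.
They find an equilibrium in which each party crosses the other's ideal point, and they give a condition on party preferences that excludes such pure equilibria.
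The proof of the latter result uses only that identical platforms tie.
This note asks whether the electorate supplies any further structure.

We first show that it does not.
On $n\ge3$ ordered policies, every pattern of outcomes without ties is produced by $4n-5$ voters, and every pattern with ties by $8n-10$ voters.
The attraction intervals can be fixed in advance.
Only the ranking of policies equally far from a voter's position depends on the pattern.

Our main result is that the construction is optimal.
Suppose that each voter prefers her acceptable policies to the others, as she does when alienation comes from a utility threshold.
For every $n\ge8$ we exhibit a pattern without ties that needs all $4n-5$ voters.
We also show that ties double the worst-case number, up to an additive constant.
Without the threshold assumption we prove the weaker lower bound $2n-6$.

Threshold voters have single-peaked preferences with an outside option, a domain studied by \citet{Cantala2004}.
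Majority cycles are known to occur in this domain: see \citet[Section 6.1]{FL2020}, and \citet{FH2016}, who trace an example to \citet{Fishburn1973}.
Our question is the one that \citet{McGarvey1953} answered for unrestricted preferences.
There, every majority relation occurs, and the worst-case number of voters has order $n/\log n$ \citep{Stearns1959,EM1964}.
\citet{LMS2010} allow abstention, but their domains are closed under all permutations of the alternatives, so they do not cover a fixed policy order.
The closest result we know is McGarvey's theorem for preferences single-peaked on a circle \citep{PL2020}.
Our construction implies it (Remark \ref{rem:circle}).

Finally, we return to leapfrogging.
Take office-first parties with a common convex loss, placed symmetrically on a grid.
They satisfy Ray and Pai's condition, so they never leapfrog in a pure equilibrium.
We find the sharp bound on how often they leapfrog in a mixed equilibrium.
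For linear loss the bound is $1/4$.
For quadratic loss it tends to one as the two ideal points approach each other.

Section \ref{sec:model} sets up the notation.
Section \ref{sec:construction} gives the construction, and Section \ref{sec:size} proves the lower bounds.
Section \ref{sec:mixed} treats mixed equilibria.

\section{Model}
\label{sec:model}

We use the model of \citet{RayPai2026} with finitely many policies, labelled $X=\{1,\dots,n\}$ from left to right.
Intervals of policies are written $[a,b]$.
Party $A$ chooses a platform $s\in X$, and party $B$ chooses a platform $t\in X$.

\subsection*{Electoral outcomes}

An \emph{electorate} $V$ consists of finitely many voters.
Voter $v$ is described by a strict single-peaked order $\succ_v$ on $X$ and an attraction interval $A_v$ containing her peak.
The policies in $A_v$ are \emph{acceptable} to her.
She is \emph{active} at a pair of platforms if at least one of them is acceptable.
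If she is active and the platforms differ, she votes for the one she prefers.

Put $\mu_v(s,t)=1$ if $v$ votes for $s$, $\mu_v(s,t)=-1$ if she votes for $t$, and $\mu_v(s,t)=0$ otherwise.
The \emph{margin} of $s$ over $t$ is
\[
m(s,t)=\sum_{v\in V}\mu_v(s,t).
\]

\begin{definition}
An \emph{outcome function} is a map $g:X\times X\to\{1,0,-1\}$ with $g(s,t)=-g(t,s)$.
We say that $s$ \emph{beats} $t$ if $g(s,t)=1$.
The function is a \emph{tournament} if $g(s,t)\ne0$ whenever $s\ne t$.
An electorate \emph{produces} $g$ if $g(s,t)=\operatorname{sign}m(s,t)$ for all $s,t$.
\end{definition}

The model permits a voter to turn out because one platform is acceptable and then vote for the other, unacceptable one.
The following axiom excludes this.
It holds in Ray and Pai's example, and we say explicitly when we assume it.

\begin{axiom}[Threshold acceptability]
\label{ax:threshold}
For each voter $v$, if $x\in A_v$ and $y\notin A_v$, then $x\succ_v y$.
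\end{axiom}

Under Axiom \ref{ax:threshold}, a voter is active exactly when the platform she prefers is acceptable.

With full participation, a step toward a non-adjacent opponent never lowers a party's margin.
The next proposition identifies the voters for whom abstention changes this.

\begin{proposition}[One step toward the opponent]
\label{prop:step}
Let $A_v=[a,b]$.
\begin{enumerate}
\item[(i)] Let $z\ge s+2$. Then $\mu_v(s,z)-\mu_v(s+1,z)$ equals $1$ if $s=b$, equals $-\mu_v(a,z)$ if $s=a-1$ and $z>b$, and is at most $0$ otherwise.
\item[(ii)] Let $z\le t-2$. Then $\mu_v(t,z)-\mu_v(t-1,z)$ equals $1$ if $t=a$, equals $-\mu_v(b,z)$ if $t=b+1$ and $z<a$, and is at most $0$ otherwise.
\end{enumerate}
Under Axiom \ref{ax:threshold}, the value in the middle case of each part is $-1$.
\end{proposition}

\begin{proof}
By single-peakedness, $s\succ_v z$ implies $s+1\succ_v z$.
So the difference in (i) is at most $0$ if $v$ is active at both pairs or at neither.
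She is active at exactly one pair only when $z\notin A_v$ and exactly one of $s,s+1$ lies in $A_v$.
This leaves two cases.
If $s=b$, her peak is at most $s$, so $\mu_v(s,z)=1$, while $\mu_v(s+1,z)=0$.
If $s=a-1$ and $z>b$, then $\mu_v(s,z)=0$, and under the axiom $\mu_v(a,z)=1$.
Part (ii) is the mirror image.
\end{proof}

\subsection*{Party objectives}

The parties have ideal points $\tau_A<\tau_B$.
They are \emph{office-first}: each ranks a win above a tie and a tie above a loss, and uses its single-peaked preference over its own platform only to compare profiles with the same outcome.
The profile $(s,t)$ exhibits \emph{mutual leapfrogging} if $t<\tau_A<\tau_B<s$.

Two agents \emph{agree on cross-side comparisons} if they compare ``$j$ steps right of my peak'' with ``$k$ steps left of my peak'' in the same way, whenever these policies exist for both.
\citet[Theorem 1]{RayPai2026} prove that if the parties agree in this sense, no pure equilibrium exhibits mutual leapfrogging.
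Party objectives enter only in Section \ref{sec:mixed}.

\section{Every outcome function arises with abstention}
\label{sec:construction}

As in McGarvey's construction, almost all votes will cancel.
McGarvey cancels them with pairs of nearly opposite rankings, which are generally not single-peaked.
Here the cancellation comes from turnout.

\begin{theorem}
\label{thm:universal}
Let $n\ge3$.
Every tournament on $X$ is produced by $4n-5$ voters, with every margin between distinct policies equal to $\pm1$.
Every outcome function on $X$ is produced by $8n-10$ voters.
Both electorates can be chosen to satisfy Axiom \ref{ax:threshold}.
\end{theorem}

\begin{proof}
Let $g$ be a tournament. We use three groups of voters.
\begin{enumerate}
\item[(a)] For each $k=2,\dots,2n$, voter $v_k$ ranks policies by their distance from $k/2$, nearest first.
Two distinct policies are equally distant exactly when their sum is $k$.
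In that case she prefers the one that wins under $g$.
Her attraction interval is $\{x\in X:1\le k-x\le n\}$, which is nonempty and symmetric about $k/2$.
\item[(b)] For each $b=1,\dots,n-2$, one voter has the order $1\succ2\succ\cdots\succ n$ and the interval $[1,b]$.
\item[(c)] For each $a=3,\dots,n$, one voter has the order $n\succ n-1\succ\cdots\succ1$ and the interval $[a,n]$.
\end{enumerate}
These $(2n-1)+2(n-2)=4n-5$ voters have strict single-peaked orders and satisfy the axiom.

Fix $s<t$.
If $k<s+t$, voter $v_k$ prefers $s$, and she is active exactly when $k\ge s+1$.
This gives $t-1$ votes for $s$.
If $k>s+t$, she prefers $t$, and she is active exactly when $k\le t+n$.
This gives $n-s$ votes for $t$.
Group (b) casts $n-1-s$ votes, all for $s$.
Group (c) casts $t-2$ votes, all for $t$.
Since
\[
(t-1)+(n-1-s)=(n-s)+(t-2),
\]
these votes cancel.
The remaining voter $v_{s+t}$ accepts both platforms and votes according to $g$.
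Hence $m(s,t)=g(s,t)$.

For a general outcome function $g$, form two tournaments by resolving all ties in favor of the left policy, and then in favor of the right policy.
The union of their two electorates has margin $2g$.
\end{proof}

\begin{remark}
\label{rem:circle}
Replace a voter with interval $[a,b]$ in this construction by two voters who always vote.
Both begin with her ranking of $[a,b]$.
One continues with $b+1,\dots,n,1,\dots,a-1$, and the other with the reverse of this list.
Both orders are single-peaked on the circle $1,\dots,n$, and all margins double.
This recovers the result of \citet{PL2020} that such preferences produce every majority relation.
\end{remark}

The voters in group (a) may disagree on cross-side comparisons.
Some disagreement is unavoidable.

\begin{proposition}
\label{prop:agreement}
For $n\ge6$, there is a tournament that is produced by no electorate satisfying Axiom \ref{ax:threshold} in which all voters agree on cross-side comparisons.
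\end{proposition}

\begin{proof}
For $y\in\{2,4\}$, put
\[
\Delta_v(y)=\mu_v(y-1,y+1)+\mu_v(y+1,y)+\mu_v(y,y+2)+\mu_v(y+2,y-1).
\]
Suppose $v$ prefers both members of one of the pairs $\{y-1,y\}$ and $\{y+1,y+2\}$ to both members of the other.
Her participation in each of the four contests then depends only on the policy from the preferred pair, so $\Delta_v(y)=0$.

Otherwise, either her peak is $y$ and $y+1\succ_v y-1$, or her peak is $y+1$ and $y\succ_v y+2$.
In the first case the two middle terms cancel.
Then either $y+1\in A_v$ and the first term is $-1$, or $A_v=\{y\}$ and both outer terms vanish.
Hence $\Delta_v(y)\le0$.
In the second case the mirror argument gives $\Delta_v(y)\ge0$.

Take a tournament containing the cycles $1\to3\to2\to4\to1$ and $3\to6\to4\to5\to3$, where an arrow means ``beats''.
It requires $\sum_v\Delta_v(2)>0>\sum_v\Delta_v(4)$.
So one voter prefers a single step left of her peak to a single step right, and another has the opposite preference.
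\end{proof}

\section{The number of voters}
\label{sec:size}

We now show that Theorem \ref{thm:universal} cannot be improved by even one voter for tournaments.
The proof uses a weighted sum of margins.
A suitable tournament forces this sum to be at least $4n-5$, while no voter can contribute more than $1$ to it.

\begin{theorem}
\label{thm:exact}
For every $n\ge8$ there is a tournament on $X$ such that every electorate that produces it and satisfies Axiom \ref{ax:threshold} has at least $4n-5$ voters.
\end{theorem}

\begin{proof}
Choose a set of integers $K\subseteq[3,2n-2]$ that contains
\[
3,\quad 5,\quad n-1,\quad n+2,\quad 2n-4,\quad 2n-2,
\]
and whose successive elements differ by $2$ or $3$.
This is possible because the gaps in the displayed list are $2,\,n-6,\,3,\,n-6,\,2$, and $n-6\ge2$.
For $s<t$, let $s$ beat $t$ if $s+t\in K$, and let $t$ beat $s$ otherwise.
In particular, $2$ beats $n$, and $n-1$ beats $1$.

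For $1\le s\le n-2$, let $t_s$ be the largest $t\le n$ with $s+t\in K$.
Then $t_s\ge n-2$.
Also $t_{n-3}=n-1$ and $t_{n-2}=n$, so $t_s\ge s+2$ for every $s$.
Since $K$ contains no two consecutive integers,
\begin{equation}
\label{eq:rows}
s\text{ beats }t_s\quad\text{and}\quad t_s\text{ beats }s+1.
\end{equation}
For $3\le t\le n$, let $s_t$ be the least $s\ge1$ with $s+t-1\in K$.
Then $s_t\le3$.
Also $s_3=1$ and $s_4=2$, so $s_t\le t-2$ for every $t$.
As before,
\begin{equation}
\label{eq:columns}
t\text{ beats }s_t\quad\text{and}\quad s_t\text{ beats }t-1.
\end{equation}
For $1\le s\le n-2$ and $3\le t\le n$, we claim that
\begin{equation}
\label{eq:cover}
t_s\ge t\quad\text{or}\quad s_t\le s,\qquad\text{unless }(s,t)=(1,n).
\end{equation}
Indeed, if both inequalities fail, then $t\ge n-1$ and $s\le2$.
The case $t=n-1$ is impossible because $s_{n-1}=1$.
The case $s=2$ is impossible because $t_2=n$.

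Let $V$ produce this tournament and satisfy the axiom.
For a voter $v$, define
\[
R_s=\mu_v(s,t_s)-\mu_v(s+1,t_s),\qquad
L_t=\mu_v(t,s_t)-\mu_v(t-1,s_t),
\]
and
\[
\Phi_v=\sum_{s=1}^{n-2}R_s+\sum_{t=3}^{n}L_t
+\frac12\Big[R_1+L_n+\mu_v(2,n)+\mu_v(n-1,1)\Big].
\]
Margins are integers.
By \eqref{eq:rows} and \eqref{eq:columns}, each $R_s$ and each $L_t$ therefore sums to at least $2$ over the electorate.
Hence
\begin{equation}
\label{eq:total}
\sum_{v\in V}\Phi_v\ge4(n-2)+\tfrac12(2+2+1+1)=4n-5.
\end{equation}

It remains to show that $\Phi_v\le1$.
Let $A_v=[a,b]$.
By Proposition \ref{prop:step}, the only positive terms among the $R_s$ and $L_t$ are $R_b=1$, present when $b\le n-2$, and $L_a=1$, present when $a\ge3$.
There are four cases.

\emph{Case 1: $a\le2$ and $b\ge n-1$.}
No $R_s$ or $L_t$ is positive, so $\Phi_v\le\frac12(1+1)=1$.

\emph{Case 2: $a=1$ and $b\le n-2$.}
The two sums total at most $1$.
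Also $L_n\le0$ and $\mu_v(n-1,1)=-1$.
If $b=1$, then $R_1=1$ and $\mu_v(2,n)=0$.
If $b\ge2$, then $R_1\le0$ and $\mu_v(2,n)=1$.
In both cases the bracket is at most $0$.

\emph{Case 3: $a\ge3$ and $b=n$.}
The two sums total at most $1$.
Also $R_1\le0$ and $\mu_v(2,n)=-1$.
If $a=n$, then $L_n=1$ and $\mu_v(n-1,1)=0$.
If $a\le n-1$, then $L_n\le0$ and $\mu_v(n-1,1)=1$.
Again the bracket is at most $0$.

\emph{Case 4: $2\le a\le b\le n-1$ and $(a,b)\ne(2,n-1)$.}
Here $R_1\le0$ and $L_n\le0$.
The term $\mu_v(2,n)$ is positive only if $a=2$, and then $L_a$ is absent.
The term $\mu_v(n-1,1)$ is positive only if $b=n-1$, and then $R_b$ is absent.
So the positive terms contribute at most $2$ to $\Phi_v$.
Applying \eqref{eq:cover} to $(a-1,b+1)$ gives $t_{a-1}>b$ or $s_{b+1}<a$.
By Proposition \ref{prop:step} and the axiom, $R_{a-1}=-1$ or $L_{b+1}=-1$.
Hence $\Phi_v\le1$.

Together with \eqref{eq:total}, this gives $|V|\ge4n-5$.
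\end{proof}

\begin{remark}
Without Axiom \ref{ax:threshold}, the same tournament still needs at least $2n-6$ voters.
The quantity $\sum_{s=1}^{n-3}R_s+\sum_{t=4}^{n}L_t$ sums to at least $4(n-3)$ over the electorate, so it suffices to bound it by $2$ for each voter.
By Proposition \ref{prop:step}, only $R_{a-1},R_b,L_a,L_{b+1}$ can be positive, and each is at most $1$.
Suppose $a=b$ or $a\succ_v b$.
Then $a\succ_v z$ for all $z>b$, so $R_{a-1}$ is not positive.
If the other three terms all occur in the sum, then $a\ge4$ and $b\le n-3<t_{a-1}$, so $R_{a-1}=-1$.
The case $b\succ_v a$ is symmetric, using $s_t\le3$.
\end{remark}

For ties, Theorem \ref{thm:universal} simply doubles the electorate.
This too is optimal up to an additive constant.
The reason is parity: a tie forces even turnout, and this can force nearby wins to have margin at least two.

\begin{theorem}
\label{thm:ties}
For every $n$ there is an outcome function on $X$ such that every electorate that produces it and satisfies Axiom \ref{ax:threshold} has at least $8n-3500$ voters.
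\end{theorem}

\begin{proof}
We may assume $n\ge438$.
Put $p=219$ and $q=n-218$, so that the reflection $x\mapsto n+1-x$ preserves $[p,q]$.
For $x\in[p,q]$ and $z>q$, let
\[
g(x,z)=
\begin{cases}
1,&x+3z\equiv0\pmod 7,\\
-1,&x+3z\equiv1\pmod 7,\\
0,&\text{otherwise.}
\end{cases}
\]
For $x\in[p,q]$ and $z<p$, let $g(x,z)=g(n+1-x,n+1-z)$.
Extend $g$ by antisymmetry, and let all other pairs tie.

Let $V$ produce $g$ and satisfy the axiom.
Call a voter with interval $[a,b]$ \emph{left} if $a\le p\le b<q$, \emph{inner} if $p<a\le b<q$, and \emph{right} if $p<a\le q\le b$.
These classes are disjoint.
Denote their sizes by $N_L$, $N_I$ and $N_R$.
For $p\le s<q$, let $\lambda_s$ be the number of left voters with $b=s$, and put
\[
r_s=\lambda_s+\#\{\text{inner voters with }b=s\}-\#\{\text{inner voters with }a=s+1\}.
\]
Then $\sum_s r_s=N_L$ and $\sum_s(\lambda_s-r_s)^+\le N_I$, where $x^+=\max\{x,0\}$.
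Therefore
\begin{equation}
\label{eq:account}
N_L+\tfrac12N_I\ge\sum_{s=p}^{q-1}\Big(r_s+\tfrac12(\lambda_s-r_s)^+\Big).
\end{equation}
Every voter with $b=s$ is left or inner, so Proposition \ref{prop:step} gives
\begin{equation}
\label{eq:drop}
r_s\ge m(s,z)-m(s+1,z)\qquad\text{for all }z>q.
\end{equation}
Exactly $31$ of the $217$ policies $z$ with $q<z<n$ satisfy $s+3z\equiv0\pmod7$.
For each of them, $s$ beats $z$ and $z$ beats $s+1$.
Hence $r_s\ge2$.

Let $H_L$ be the number of $s$ with $\lambda_s\ge16$.
Let $H_R$ be the number of policies that are the left endpoint of at least $16$ right voters' intervals.
Call $s$ \emph{good} if $s\le q-2$ and neither $s+1$ nor $s+2$ is one of these $H_R$ policies.
At most $1+2H_R$ values of $s$ are not good.

We claim that $r_s\ge4$ when $s$ is good.
At most $30$ voters have $a\in\{s+1,s+2\}$ and $b>q$.
So we can choose one of the $31$ policies $z$ above such that no voter has interval $[s+1,z]$ or $[s+2,z]$.
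Let $j\in\{s,s+1\}$, and consider the four profiles in $\{j,j+1\}\times\{z,z+1\}$.
Voter $v$ is inactive at exactly
\[
|\{j,j+1\}\setminus A_v|\cdot|\{z,z+1\}\setminus A_v|
\]
of them.
This number is odd only if $A_v=[j+1,z]$, which we have excluded.
Hence the four margins have an even sum.
By the definition of $g$, the policy $z+1$ ties with each of $s,s+1,s+2$, and $z$ ties with $s+2$.
It follows that
\[
m(s,z)\equiv m(s+1,z)\equiv m(s+2,z)=0\pmod2.
\]
Thus $m(s,z)\ge2$ and $m(s+1,z)\le-2$, and \eqref{eq:drop} proves the claim.

Each summand in \eqref{eq:account} is at least $\max\{r_s,\lambda_s/2\}$.
So it is always at least $2$, it is at least $4$ if $s$ is good, and it is at least $8$ if $\lambda_s\ge16$.
Therefore
\[
N_L+\tfrac12N_I\ge4(q-p)-2(1+2H_R)+4H_L.
\]
Since $g$ is invariant under reflection, the same inequality holds with $L$ and $R$ exchanged.
Adding the two gives $|V|\ge8(q-p)-4=8n-3500$.
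\end{proof}

\section{Leapfrogging in mixed equilibrium}
\label{sec:mixed}

Mixed strategies require cardinal payoffs.
Fix a rational $\delta\in(0,1)$.
For a positive integer $h$ with $\delta h\in\mathbb Z$, place the $n=2h+1$ policies on the grid
\[
X_h=\{j/h:j\in\mathbb Z,\ |j|\le h\},\qquad\text{with }\tau_A=-\delta\text{ and }\tau_B=\delta.
\]
Let $\ell:[0,2]\to\mathbb R$ be continuous, convex and strictly increasing, with $\ell(0)=0$ and $\ell(1+\delta)<1$.
Write $\ell_i(x)=\ell(|x-\tau_i|)$.
If the electorate produces $g$, the payoffs are
\[
U_A(s,t)=g(s,t)-\ell_A(s),\qquad U_B(s,t)=-g(s,t)-\ell_B(t).
\]
A tie is thus valued as a fair lottery between winning and losing.
The parties are office-first because $0\le\ell_i<1$.
They also agree on cross-side comparisons, so no pure equilibrium exhibits mutual leapfrogging.
Put
\[
c=\ell(2\delta),\qquad D=\ell(1+\delta)-\ell(1-\delta),\qquad \pi=\frac{D}{c+D}.
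\]

\begin{theorem}
\label{thm:mixed}
For these payoffs, the following hold.
\begin{enumerate}
\item[(i)] For every grid $X_h$, every electorate and every mixed Nash equilibrium, mutual leapfrogging has probability at most $\pi^2$.
\item[(ii)] Let $\varepsilon>0$. On every sufficiently fine grid $X_h$ there is an electorate of $8n-10$ voters, satisfying Axiom \ref{ax:threshold}, for which mutual leapfrogging has probability at least $\pi^2-\varepsilon$ in every mixed Nash equilibrium.
\end{enumerate}
The bound $\pi^2$ equals $1/4$ if $\ell(x)=\eta x$, and equals $(1+\delta)^{-2}$ if $\ell(x)=\eta x^2$.
\end{theorem}

\begin{proof}
For (i), we extend Ray and Pai's copying argument to mixed strategies.
The function $d=\ell_A-\ell_B$ is odd.
It increases on $[0,\delta]$, and by convexity it is nondecreasing on $[\delta,1]$.
Also $d(\delta)=c$ and $d(1)=D$.

Let $(\sigma,\rho)$ be an equilibrium, and extend $g$ bilinearly.
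Antisymmetry gives $g(\sigma,\sigma)=g(\rho,\rho)=0$.
Neither party gains by adopting the other's mixed strategy, so
\[
g(\sigma,\rho)-\mathbb E_\sigma\ell_A\ge-\mathbb E_\rho\ell_A,
\qquad
-g(\sigma,\rho)-\mathbb E_\rho\ell_B\ge-\mathbb E_\sigma\ell_B.
\]
Adding gives $\mathbb E_\sigma d\le\mathbb E_\rho d$.
With $\alpha=\sigma(s>\delta)$ and $\beta=\rho(t<-\delta)$, we obtain
\[
\alpha c-(1-\alpha)D\le\mathbb E_\sigma d\le\mathbb E_\rho d\le-\beta c+(1-\beta)D.
\]
Hence $\alpha+\beta\le2\pi$, and the leapfrogging probability $\alpha\beta$ is at most $\pi^2$.

For (ii), observe that the equilibria are the saddle points of the zero-sum game
\[
G(s,t)=g(s,t)-\ell_A(s)+\ell_B(t),
\]
in which $A$ maximizes.
We first design a game with fractional outcomes on the four sites $-1,-\delta,\delta,1$, listed in this order.
We then approximate it by an outcome function.

Put $e=\ell(1-\delta)$.
On the sites, $\ell_A=(e,0,c,e+D)$ and $\ell_B=(e+D,c,0,e)$.
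Let
\[
W_0=\begin{pmatrix}
0&e-c&e+D&0\\
c-e&0&0&-e-D\\
-e-D&0&0&c-e\\
0&e+D&e-c&0
\end{pmatrix}.
\]
This matrix is antisymmetric, with entries in $(-1,1)$.
Using it in place of $g$ gives the zero-sum matrix
\[
G_0=\begin{pmatrix}
D&0&D&0\\
c+D&c&0&-D\\
-c&0&-c&0\\
0&c&-c-D&-D
\end{pmatrix}.
\]
Fix $\alpha\in(0,\pi)$ with $\alpha^2>\pi^2-\varepsilon$, and put $\gamma=(1-\alpha)D-\alpha c>0$.
Define column vectors
\begin{align*}
\sigma^*&=(1-\alpha,0,\alpha,0)^\top,& u&=(-\alpha,0,1-\alpha,0)^\top,\\
\rho^*&=(0,\alpha,0,1-\alpha)^\top,& w&=(0,1-\alpha,0,-\alpha)^\top.
\end{align*}
Obtain $W_1$ and $G_1$ by adding $\kappa(uw^\top-wu^\top)$ to $W_0$ and $G_0$.
Here $\kappa>0$ is small enough that the entries of $W_1$ stay in $(-1,1)$.
Both $u$ and $w$ are orthogonal to both $\sigma^*$ and $\rho^*$.
Hence
\begin{equation}
\label{eq:saddle}
(\sigma^*)^\top G_1=(\gamma,0,\gamma,0),\qquad
G_1\rho^*=(0,-\gamma,0,-\gamma)^\top.
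\end{equation}
Moreover,
\begin{equation}
\label{eq:block}
G_1(i,j)=\kappa\,u(i)\,w(j)\qquad\text{for }i\in\{-1,\delta\}\text{ and }j\in\{-\delta,1\}.
\end{equation}

Now let $h$ be large, and put $k=\lfloor\sqrt h\rfloor$.
Attach to each site a block of $k$ consecutive grid points: the leftmost $k$ points, the $k$ points just left of $-\delta$, the $k$ points just right of $\delta$, and the rightmost $k$ points.
The blocks are disjoint and contain neither ideal point.
Label each block by the residues modulo $k$.

For sites $i<j$, take $x$ in block $i$ and $y$ in block $j$.
Set $g(x,y)=-g(y,x)=\operatorname{sign}W_1(i,j)$ if the label of $y$ minus the label of $x$ is one of the residues $1,\dots,\lfloor k|W_1(i,j)|\rfloor$.
Let every policy in a block beat every policy outside the blocks.
Let all remaining pairs tie.
By Theorem \ref{thm:universal}, $g$ is produced by $8n-10$ voters satisfying the axiom.

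Below, $o(1)$ refers to $h\to\infty$ and is uniform over policies and equilibria.
If one party plays a point of a block and the other plays uniformly on a block, the expected value of $g$ is within $1/k$ of the corresponding entry of $W_1$.
The blocks shrink to their sites, so the expected value of $G$ is within $o(1)$ of the corresponding entry of $G_1$.

Spread $\sigma^*$ and $\rho^*$ uniformly over the blocks to obtain $\tilde\sigma$ and $\tilde\rho$.
Put $\gamma'=\min\{\gamma,1-\ell(1+\delta)\}>0$.
By \eqref{eq:saddle}, and because policies outside the blocks lose to those inside,
\begin{align*}
G(\tilde\sigma,t)&=o(1)\text{ on blocks }-\delta\text{ and }1,
& G(\tilde\sigma,t)&\ge\gamma'-o(1)\text{ elsewhere},\\
G(s,\tilde\rho)&=o(1)\text{ on blocks }-1\text{ and }\delta,
& G(s,\tilde\rho)&\le-\gamma'+o(1)\text{ elsewhere}.
\end{align*}
In particular, the value of $G$ is $o(1)$.

Let $(\sigma,\rho)$ be any equilibrium.
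Since $G(\sigma,\tilde\rho)$ is at least the value, $\sigma$ puts mass $1-o(1)$ on blocks $-1$ and $\delta$ together.
Let $\alpha'$ be its mass on block $\delta$.
By \eqref{eq:block}, its payoffs against the uniform strategies on blocks $-\delta$ and $1$ are
\[
\kappa(1-\alpha)(\alpha'-\alpha)+o(1)
\qquad\text{and}\qquad
-\kappa\alpha(\alpha'-\alpha)+o(1).
\]
Both are at least the value, so $\alpha'=\alpha+o(1)$.
In the same way, testing $\rho$ against $\tilde\sigma$ and against the uniform strategies on blocks $-1$ and $\delta$ shows that $\rho$ puts mass $\alpha+o(1)$ on block $-\delta$.

Block $\delta$ lies strictly right of $\tau_B$, and block $-\delta$ lies strictly left of $\tau_A$.
So mutual leapfrogging has probability at least $\alpha^2-o(1)$, which proves (ii).

Finally, linear loss gives $c=D=2\eta\delta$, and quadratic loss gives $c=4\eta\delta^2$ and $D=4\eta\delta$.
\end{proof}

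\begin{remark}
Suppose instead that the number of voters is odd and that all of them always participate.
The majority relation is then a linear order.
While two or more policies remain, the lowest in this order is strictly dominated for both parties by the highest.
Hence both parties choose the median voter's peak in every equilibrium, and the leapfrogging probability is zero.
\end{remark}

\section{Conclusion}

With voter-specific attraction intervals, single-peakedness places no restriction on who beats whom among finitely many policies.
Under threshold acceptability, the worst tournament on $n\ge8$ policies takes exactly $4n-5$ voters, and the worst outcome function takes $8n-O(1)$.
We have not determined the additive constant in the second count, or the exact counts without that assumption.
Party agreement on cross-side comparisons protects the ideological order in pure equilibrium, but it is compatible with mixed equilibria in which the parties leapfrog with probability arbitrarily close to one.

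\end{document}
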